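\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\scrG}{\mathscr{G}}
\DeclareMathOperator{\diam}{diam}

\title[A short proof of convergence rates for greedy-type algorithms]
{A short proof of stochastic convergence rates for greedy-type algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nielen and Tse model greedy-type algorithms for Configuration Optimization
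Problems by Markov jump processes. Their main theorem states that an improvement
condition with exponent $\beta\in[0,1]$ forces a global error function to decay
exponentially ($\beta=0$), polynomially ($0<\beta<1$), or logarithmically
($\beta=1$).

We give a short proof that treats all $\beta$ at once. It consists of
differentiating the Poisson weights and bounding a convex function by its
tangent. The resulting estimate is stronger: the polynomial rate becomes
stretched exponential, the logarithmic rate becomes polynomial, and the
exponents are optimal.

We also revisit piecewise linear interpolation in one dimension. We show that
the exponential rate claimed for this example cannot hold, and we prove
polynomial rates in its place.
\end{abstract}

\maketitle

\section{Introduction}
Greedy sampling is a standard way to select snapshots in reduced basis methods
\cite{binev} and nodes in empirical interpolation \cite{barrault}. In \cite{NT},
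Nielen and Tse develop a convergence theory for randomized methods of this type.
The purpose of this note is to give a simpler proof of their theorem on
convergence rates \cite[Theorem~4.3]{NT}, under the same hypotheses and with a
stronger conclusion.

\subsection*{Configuration Optimization Problems}
Fix a compact set $P\subset\R^d$. A configuration is a finite list of points of
$P$, that is, an element of
\[
  \Omega:=\bigsqcup_{n\ge1}\Omega_n,\qquad \Omega_n:=P^n.
\]
(In \cite{NT}, lists are padded with a graveyard state. We omit the padding, and
also the empty list, which is never visited.) A Configuration Optimization
Problem asks for a minimizer over $\Omega_n$ of an error function
$\scrG\colon\Omega\to[0,+\infty)$. A stochastic greedy method builds a candidate
one point at a time, drawing each new point from a distribution
$\lambda(\eta,\cdot)$ that depends on the current list $\eta$. Suppose that a
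step from $n$ to $n+1$ points removes, on average, at least a fraction
$\rho n^{-\beta}$ of the error. The question is how fast the error decays when
steps occur at unit rate in continuous time.

\subsection*{Literature overview}
In \cite{binev}, rates for deterministic greedy methods are derived from
Kolmogorov widths, and \cite{cohen} treats random training sets. The Polytope
Division Method is proposed in \cite{NTV}. Its randomized version (R-PDM), the
Markov model, and the assumptions used below are all due to \cite{NT}.

The only earlier proof of the rate theorem known to us is the one in \cite{NT}.
For $\beta=0$, it applies Gr\"onwall's inequality to the mean error $E$. For
$\beta>0$, it truncates the number of points at a level $K$, bounds the tail,
optimizes over $K$, and arrives at a nonlinear inequality
$E'\le-c(1+t)^{-\beta}E^{1+\beta}$, which is solved separately for $\beta<1$ and
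$\beta=1$. We start from the same bound on the generator and use the same
reduction to $E$ by Markov's inequality. We then show directly that the number
of points may be replaced by its mean $1+t$, at no loss. This gives the linear
inequality $E'\le-\rho(1+t)^{-\beta}E$, and the truncation, the tail bound, the
optimization, and the nonlinear inequality are not needed.

The tools are classical. The representation of a jump process by a chain and a
Poisson clock is in \cite[\S4.2]{EK}. Lemma~\ref{lem:derivative} is a form of the
identity behind the Stein--Chen method \cite{chen}, and we use it through the
tangent-line proof of Jensen's inequality. The idea of transferring decay
properties from a sequence to its Poisson average appears in the theory of shock
models \cite{EMP,SJ}; see \cite{zacharovas} for general comparisons between the
two. In discrete time, recursions with factors $1-\rho n^{-\beta}$ are the
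subject of Chung's lemma \cite{chung}.

\subsection*{Outline of paper}
Section~\ref{sec:process} recalls the process and computes the derivative of an
expectation. Section~\ref{sec:local} applies this formula to local error
functions. Section~\ref{sec:global} contains the main theorem, whose proof uses
only Section~\ref{sec:process}. Section~\ref{sec:interpolation} concerns
interpolation, and Appendix~\ref{app:sharp} concerns optimality.

This note contributes:
\begin{enumerate}
  \item a short proof of \cite[Theorem~4.3]{NT}, with optimal exponents
  (Theorem~\ref{thm:main});
  \item a quantitative form of the limits in \cite[Theorems~3.3 and~4.2]{NT}
  (Theorem~\ref{thm:local});
  \item a counterexample to \cite[Theorem~5.9]{NT} and a substitute for it
  (Propositions~\ref{prop:lower} and~\ref{prop:upper}).
\end{enumerate}

\section{Configuration construction as a stochastic process}
\label{sec:process}
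For $\eta=(p_1,\dots,p_n)$ and $y\in P$, write $\sfN(\eta):=n$ and
$\eta\oplus y:=(y,p_1,\dots,p_n)$. All functions and sets below are Borel, and
$B_b(\Omega)$ denotes the bounded functions on $\Omega$. The following
hypotheses, which are the standing ones of \cite[Section~2]{NT}, are in force
throughout.

\begin{assumption}\label{ass:process}
The kernel $\lambda$ is a probability kernel from $\Omega$ to $P$. The Markov
process $(\eta_t)_{t\ge0}$ starts from a possibly random $\eta_0\in\Omega_1$ and
has the generator
\[
  LF(\eta):=\int_P\bigl[F(\eta\oplus y)-F(\eta)\bigr]\,\lambda(\eta,dy),
  \qquad F\in B_b(\Omega).
\]
\end{assumption}

The operator $Q:=I+L$ is the transition operator of the chain
\[
  X_0:=\eta_0,\qquad X_{k+1}:=X_k\oplus y_{k+1},\qquad
  y_{k+1}\sim\lambda(X_k,\cdot).
\]
Since $L$ is bounded, the semigroup of the process is
\[
  e^{tL}=e^{-t}e^{tQ}=\sum_{k\ge0}\pi_k(t)\,Q^k,\qquad
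  \pi_k(t):=e^{-t}\frac{t^k}{k!}.
\]
We may therefore take $\eta_t=X_{\Pi_t}$, where $(\Pi_t)_{t\ge0}$ is a unit-rate
Poisson process independent of the chain. In particular,
$\sfN(\eta_t)=1+\Pi_t$.

\begin{lemma}\label{lem:derivative}
For $F\in B_b(\Omega)$ and $t>0$,
\[
  \frac{d}{dt}\E[F(\eta_t)]=\E[LF(\eta_t)]
  =\frac1t\,\E\bigl[(\sfN(\eta_t)-1-t)\,F(\eta_t)\bigr].
\]
\end{lemma}

\begin{proof}
The first equality is $\frac{d}{dt}e^{tL}=e^{tL}L$. For the second,
differentiate $\E[F(\eta_t)]=\sum_k\pi_k(t)\,\E[F(X_k)]$ term by term, using
$\pi_k'(t)=\frac{k-t}{t}\,\pi_k(t)$ and $k=\sfN(X_k)-1$. This is allowed because
the sum is $e^{-t}$ times an everywhere convergent power series.
\end{proof}

\section{Convergence: Local Functions}
\label{sec:local}
We first record what can be said without an improvement condition. This section
is not used later.

\begin{assumption}\label{ass:local}
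There are constants $c_0,L_J$ such that $J\colon P\times\Omega\to[0,+\infty)$
has the following properties for all $p,y\in P$ and $\eta\in\Omega$:
\begin{enumerate}
  \item (\emph{Boundedness}) $J(p,\eta)\le c_0$.
  \item (\emph{Monotonicity}) $J(p,\eta\oplus y)\le J(p,\eta)$.
  \item (\emph{Consistency}) $J(p,\eta)=0$ whenever $p$ is an entry of $\eta$.
  \item (\emph{Regularity}) $|J(p,\eta)-J(y,\eta)|\le L_J|p-y|$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:local}
Let $F\colon\Omega\to[0,c_0]$ satisfy $F(\eta\oplus y)\le F(\eta)$ for all
$\eta$ and $y$. Then
\begin{equation}\label{eq:dissipation}
  \E|LF(\eta_t)|\le c_0\,t^{-1/2}\qquad\text{for }t>0.
\end{equation}
Under Assumption~\ref{ass:local}, this applies to $F=J(p,\cdot)$, and moreover
\begin{equation}\label{eq:local}
  \lim_{t\to\infty}\E\int_P J(y,\eta_t)\,\lambda(\eta_t,dy)=0.
\end{equation}
\end{theorem}

\begin{proof}
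Since $LF\le0$ and $\Pi_t$ has mean and variance $t$, Lemma~\ref{lem:derivative}
gives
\[
  \E|LF(\eta_t)|=t^{-1}\E[(t-\Pi_t)F(\eta_t)]
  \le c_0t^{-1}\E|\Pi_t-t|\le c_0t^{-1/2}.
\]
For \eqref{eq:local}, let $d_k\le\diam P$ be the distance from $y_{k+1}$ to the
nearest entry of $X_k$. The points $y_{k+1}$ with $d_k>\eps$ are
$\eps$-separated, so by compactness there are finitely many of them for each
$\eps>0$. Thus $d_k\to0$ along every path, and
$\E[J(y_{k+1},X_k)]\le L_J\E[d_k]\to0$. The expectation in \eqref{eq:local} is
the average of this null sequence with weights $\pi_k(t)$, each of which tends
to $0$ as $t\to\infty$.
\end{proof}

\begin{remark}
Estimate \eqref{eq:dissipation} yields the limits in
\cite[Theorems~3.3 and~4.2]{NT}. Those theorems also describe the narrow
accumulation points of $\operatorname{Law}(\eta_t)$ as $t\to\infty$, but there
are none on $\Omega$. Indeed, in the metric of \cite[Definition~2.1]{NT}, with
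$\diam P>0$, the set $\Omega_n$ has distance at least $2^{-n-1}\diam P$ from its
complement. Its indicator is therefore continuous, and
$\p(\eta_t\in\Omega_n)\to0$ forces any limit to vanish on every $\Omega_n$. In
particular, $\Omega$ is not compact, contrary to \cite[Lemma~2.3]{NT}. Statement
\eqref{eq:local} expresses the local conclusion without a limiting measure.
\end{remark}

\section{Convergence: Global Functions}
\label{sec:global}
We turn to the main theorem. Its hypotheses are items (1), (2) and (3$'$) of
\cite[Assumption~4.1]{NT}.

\begin{assumption}\label{ass:global}
There are constants $c_0\ge0$, $\gamma\in(0,1)$, $\delta>0$ and $\beta\in[0,1]$
such that $\scrG\colon\Omega\to[0,+\infty)$ has the following properties for all
$\eta\in\Omega$:
\begin{enumerate}
  \item (\emph{Boundedness}) $\scrG(\eta)\le c_0$.
  \item (\emph{Monotonicity}) $\scrG(\eta\oplus y)\le\scrG(\eta)$ for all
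  $y\in P$.
  \item (\emph{Improvement factor}) Some set $B(\eta)\subset P$ with
  $\lambda(\eta,B(\eta))\ge\delta$ satisfies
  \[
    \int_{B(\eta)}\bigl[\scrG(\eta)-\scrG(\eta\oplus y)\bigr]\,\lambda(\eta,dy)
    \ge\frac{\gamma\delta}{\sfN(\eta)^\beta}\,\scrG(\eta).
  \]
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:process} and~\ref{ass:global}, with
$\rho:=\gamma\delta$, we have for all $t\ge0$
\begin{equation}\label{eq:mean}
  \E[\scrG(\eta_t)]\le\E[\scrG(\eta_0)]\,e^{-\rho R_\beta(t)},
  \qquad R_\beta(t):=\int_0^t\frac{ds}{(1+s)^\beta}.
\end{equation}
Consequently, for all $\eps>0$ and $t\ge1$,
\begin{equation}\label{eq:probability}
  \p\bigl(\scrG(\eta_t)>\eps\bigr)
  \le\frac{c_\scrG}{\eps}\,\E[\scrG(\eta_0)]\,\theta_\beta(t),\qquad
  \theta_\beta(t):=
  \begin{cases}
    e^{-\gamma\delta t}&\text{if }\beta=0,\\
    t^{1-1/\beta}&\text{if }0<\beta<1,\\
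    1/\log(1+t)&\text{if }\beta=1,
  \end{cases}
\end{equation}
where $c_\scrG=1$ if $\beta=0$ and $c_\scrG=(2/(\beta\rho))^{1/\beta}$
otherwise. In particular, $\scrG(\eta_t)\to0$ in probability.
\end{theorem}

Statement \eqref{eq:probability} is \cite[Theorem~4.3]{NT}, here with a constant
that depends neither on $c_0$ nor on the initial condition.

\begin{proof}
Put $E(t):=\E[\scrG(\eta_t)]$ and $r(x):=\rho x^{-\beta}$. By monotonicity, the
improvement inequality remains true with $P$ in place of $B(\eta)$, so
$-L\scrG\ge r(\sfN)\,\scrG\ge0$. The convex function $r$ lies above its tangent
at $1+t$:
\[
  r(n)\ge r(1+t)+r'(1+t)\,(n-1-t)\qquad\text{for all }n\ge1.
\]
The two formulas of Lemma~\ref{lem:derivative} now give, for $t>0$,
\[
  -E'(t)\;\ge\;\E\bigl[r(\sfN(\eta_t))\,\scrG(\eta_t)\bigr]
  \;\ge\;r(1+t)\,E(t)+r'(1+t)\,t\,E'(t)
  \;\ge\;r(1+t)\,E(t),
\]
where the last step holds because $r'\le0$ and $E'\le0$. Hence
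$E(t)e^{\rho R_\beta(t)}$ is nonincreasing, which proves \eqref{eq:mean}.

By Markov's inequality, \eqref{eq:probability} follows once
$e^{-\rho R_\beta(t)}\le c_\scrG\theta_\beta(t)$ for $t\ge1$. For $\beta=0$,
this is an equality. For $\beta>0$, the bound $e^x\ge x$ at
$x=\beta\rho R_\beta(t)$ gives
$e^{-\rho R_\beta(t)}\le(\beta\rho R_\beta(t))^{-1/\beta}$. It remains to insert
$R_1(t)=\log(1+t)$ or, for $\beta<1$,
$R_\beta(t)\ge t(1+t)^{-\beta}\ge t^{1-\beta}/2$.
\end{proof}

\begin{remark}
The decay factor in \eqref{eq:mean} equals
\[
  \exp\Bigl(-\rho\,\frac{(1+t)^{1-\beta}-1}{1-\beta}\Bigr)
  \quad\text{for }\beta<1,\qquad\quad
  (1+t)^{-\rho}\quad\text{for }\beta=1.
\]
It is $o(\theta_\beta(t))$ for every $\beta>0$. Appendix~\ref{app:sharp} shows
that $\rho$ cannot be replaced by a larger number.
\end{remark}

\section{Pedagogical example: Interpolation in 1D}
\label{sec:interpolation}
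Let $P=[0,1]$, $f\in C^2(P)$ and $c_f:=\|f''\|_{\sup}$. A configuration
$\eta\in\Omega_n$ cuts $P$ into cells $[x_i,x_{i+1}]$ of lengths
$h_0,\dots,h_n\ge0$. Let $\mathfrak I_\eta[f]$ be the piecewise linear
interpolant of $f$ on these cells, and set
\[
  \scrG(\eta):=\|\mathfrak I_\eta[f]-f\|_{L^1},\qquad
  S(\eta):=\sum_{i=0}^n h_i^3\in(0,1].
\]
On the $i$-th cell, the Lagrange remainder formula gives
$|\mathfrak I_\eta[f]-f|(x)\le\frac{c_f}{2}(x-x_i)(x_{i+1}-x)$, with equality
for $f(x)=x^2$. Integrating, we obtain
\begin{equation}\label{eq:cubes}
  \scrG\le\frac{c_f}{12}\,S,\qquad\text{and}\qquad
  \scrG=\frac S6\quad\text{for }f(x)=x^2.
\end{equation}

In \cite[Theorem~5.9]{NT}, a bound
$\p(\scrG(\eta_t)>\eps)\le m\eps^{-1}e^{-ct}$, with constants $m,c>0$, is
asserted for all $\eps>0$ and $t\ge1$, for a class of kernels that includes the
uniform one. No kernel satisfies such a bound for $f(x)=x^2$: by the next
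proposition, it would give $1/2\le24m(1+t)^2e^{-ct}$ for all $t\ge1$.

\begin{proposition}\label{prop:lower}
Let $f(x)=x^2$. For every kernel $\lambda$ and every $t>0$,
\[
  \p\Bigl(\scrG(\eta_t)>\frac{1}{24(1+t)^2}\Bigr)\ge\frac12.
\]
\end{proposition}

\begin{proof}
By convexity, $S\ge(n+1)^{-2}$ on $\Omega_n$, so
$\scrG(\eta_t)\ge\frac16(\Pi_t+2)^{-2}$. Markov's inequality gives
$\p(\Pi_t<2t)\ge1/2$.
\end{proof}

\begin{remark}
The gap is in the proof of \cite[Lemma~5.12]{NT}. There, the gain from a new
node is bounded below by a multiple of the error on the whole interval, although
the node affects only one cell. The abstract rate theorem is not affected.
\end{remark}

Polynomial rates do hold.

\begin{proposition}\label{prop:upper}
Suppose that $\lambda(\eta,\cdot)$ selects the $i$-th cell with probability
$q_i=q_i(\eta)$ and then a uniform point in that cell.
\begin{enumerate}
  \item If there is a $\kappa\in(0,1]$ such that
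  $q_i\ge\kappa/(\sfN(\eta)+1)$ whenever $h_i>0$, then
  $\E[\scrG(\eta_t)]\le\frac{c_f}{12}(1+t)^{-\kappa/4}$.
  \item If $q_i=h_i$, which is the uniform kernel, then
  $\E[\scrG(\eta_t)]\le\frac{c_f}{12}(1+t/4)^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:cubes}, it suffices to bound $u(t):=\E[S(\eta_t)]$. Splitting a
cell never increases $S$. Since $\int_0^1(v^3+(1-v)^3)\,dv=\frac12$, we have
$-LS=\frac12\sum_iq_ih_i^3$.

In case (1), $-LS\ge\kappa S/(4\sfN)$. Theorem~\ref{thm:main} applies to $S$
with $B(\eta)=P$, $\delta=\beta=1$ and $\gamma=\kappa/4$.

In case (2), Jensen's inequality with weights $h_i$ gives
$\sum_ih_i^4\ge S^{3/2}$. By Lemma~\ref{lem:derivative} and Jensen's inequality
again, $u'\le-\frac12u^{3/2}$. Thus $(u^{-1/2})'\ge\frac14$, and $u(0)\le1$
yields $u(t)\le(1+t/4)^{-2}$.
\end{proof}

The R-PDM kernel of \cite[Section~6]{NT} takes $q_i$ proportional to
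$e^{\alpha m_i}$, where $\alpha>0$ is fixed and $m_i\in[0,c_f/8]$ is the mean
error on the $i$-th cell. It therefore falls under case (1), with
$\kappa=e^{-\alpha c_f/8}$. The order $t^{-2}$ in case (2) is optimal by
Proposition~\ref{prop:lower}.

\appendix
\section{Optimality of the exponents}
\label{app:sharp}
Fix any kernel $\lambda$, and let $\gamma\in(0,1)$, $\delta\in(0,1]$,
$\beta\in[0,1]$ and $\rho=\gamma\delta$. Define
\[
  w_k:=\prod_{j=1}^k(1-\rho j^{-\beta}),\qquad \scrG(\eta):=w_{\sfN(\eta)-1}.
\]
Then Assumption~\ref{ass:global} holds with $B(\eta)=P$, and $\scrG(\eta_0)=1$.
For $\beta=0$, we get $\E[\scrG(\eta_t)]=\E[(1-\rho)^{\Pi_t}]=e^{-\rho t}$, so
\eqref{eq:mean} is an equality.

Let $\beta>0$. The differences $w_k-w_{k+1}=\rho(k+1)^{-\beta}w_k$ are positive
and decreasing, so the piecewise linear extension of $(w_k)$ is convex and
decreasing. Jensen's inequality gives $\E[w_{\Pi_t}]\ge w_{\lceil t\rceil}$.
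Moreover,
\[
  -\log(1-x)\le x+\frac{x^2}{1-\rho}\quad(0\le x\le\rho),\qquad
  \sum_{j=1}^{\lceil t\rceil}j^{-b}\le1+R_b(t)\quad(b>0),
\]
with $R_b$ defined by the integral in \eqref{eq:mean}. Together with
Theorem~\ref{thm:main}, these bounds give
\[
  \rho R_\beta(t)\le-\log\E[\scrG(\eta_t)]
  \le\rho R_\beta(t)+\rho+\frac{\rho^2}{1-\rho}\bigl(1+R_{2\beta}(t)\bigr).
\]
As $t\to\infty$, we have $R_\beta(t)\to\infty$ and
$R_{2\beta}(t)=o(R_\beta(t))$. Hence
$-\log\E[\scrG(\eta_t)]\sim\rho R_\beta(t)$. For $\beta>1/2$, the function
$R_{2\beta}$ is bounded, and \eqref{eq:mean} is sharp up to a constant factor.

\begin{thebibliography}{99}

\bibitem{barrault}
M.~Barrault, Y.~Maday, N.~C.~Nguyen and A.~T.~Patera,
\emph{An `empirical interpolation' method: application to efficient
reduced-basis discretization of partial differential equations},
C. R. Math. Acad. Sci. Paris \textbf{339} (2004), 667--672.

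\bibitem{binev}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk,
\emph{Convergence rates for greedy algorithms in reduced basis methods},
SIAM J. Math. Anal. \textbf{43} (2011), 1457--1472.

\bibitem{chen}
L.~H.~Y.~Chen, \emph{Poisson approximation for dependent trials},
Ann. Probab. \textbf{3} (1975), 534--545.

\bibitem{chung}
K.~L.~Chung, \emph{On a stochastic approximation method},
Ann. Math. Statist. \textbf{25} (1954), 463--483.

\bibitem{cohen}
A.~Cohen, W.~Dahmen, R.~DeVore and J.~Nichols,
\emph{Reduced basis greedy selection using random training sets},
ESAIM Math. Model. Numer. Anal. \textbf{54} (2020), 1509--1524.

\bibitem{EMP}
J.~D.~Esary, A.~W.~Marshall and F.~Proschan,
\emph{Shock models and wear processes},
Ann. Probab. \textbf{1} (1973), 627--649.

\bibitem{EK}
S.~N.~Ethier and T.~G.~Kurtz,
\emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

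\bibitem{NT}
E.~Nielen and O.~Tse,
\emph{Stochastic convergence of a class of greedy-type algorithms for
Configuration Optimization Problems}, arXiv:2601.05029, version of January 2026.

\bibitem{NTV}
E.~Nielen, O.~Tse and K.~Veroy,
\emph{Polytope Division Method: a scalable sampling method for problems with
high-dimensional parameters}, arXiv:2410.17938.

\bibitem{SJ}
H.~Singh and K.~Jain,
\emph{Preservation of some partial orderings under Poisson shock models},
Adv. Appl. Probab. \textbf{21} (1989), 713--716.

\bibitem{zacharovas}
V.~Zacharovas, \emph{An elementary approach to depoissonization},
arXiv:2511.14324.

\end{thebibliography}
\end{document}
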